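\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{The optimal accuracy of multi-point scores for minimum information copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of a minimum information copula contains normalizing functions that are rarely available in closed form. Chen and Sei removed them with a score evaluated on pairs of observations, and asked whether other multi-point scores are more accurate. We determine the limit of this approach. Suppose that the log odds ratios of the copula are bounded by $\Lambda$, and let $\tau=\tanh(\Lambda/4)$. Consider local, generally homogeneous estimating rules that use $m$ observations at a time and are not tailored to the model. The best efficiency that such a rule can guarantee relative to maximum likelihood is exactly $\{(1-\tau^{2m-2})/(1+\tau^{2m-2})\}^2$. The bound covers all smooth proper scores of this type, and an explicit rule attains it. We also construct strictly proper scores whose loss of efficiency is exponentially small in $m$, and locally strictly proper scores whose loss has the optimal exponent. In contrast, the conditional likelihood of $m$ observations has a worst-case loss of order at least $m^{-2}$.
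\end{abstract}

\section{Introduction}

A minimum information copula \cite{BW} has a density of the form
\begin{align}
c_\theta(x,y)=\exp\left(\sum_{i=1}^k\theta_ih_i(x,y)+a_\theta(x)+b_\theta(y)\right),
\label{eq:model}
\end{align}
where the normalizing functions $a_\theta$ and $b_\theta$ make both marginals uniform. They solve a pair of integral equations, so the likelihood is not explicit.

Chen and Sei \cite{CS} proposed to estimate $\theta$ with scores that have two properties. A score is \emph{generally homogeneous} if it does not change when the density is multiplied by a function of $x$ or of $y$. It is \emph{$m$-point local} if it uses $m$ observations $(x^i,y^i)$ and evaluates the density only at the $m^2$ points $(x^i,y^j)$. They gave a proper example with $m=2$, the conditional Kullback--Leibler (KL) score. In their experiments it is less accurate than maximum likelihood, and their paper ends by asking whether the class contains more accurate scores.

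The known ways to use more observations are based on conditioning. The conditional likelihood of a permutation goes back to \cite{Ka}, and pairwise and higher-order versions are studied for semiparametric regression in \cite{LQ,NZL}. Sei and Yano \cite{SY} showed that the conditional likelihood of the whole sample approximates the likelihood of (\ref{eq:model}). For a related contrastive loss, Ma and Collins \cite{MC} proved that the efficiency tends to one as the number of compared points grows. One can also give up locality and fit the marginal factors from the whole sample \cite{CRL}. These works analyze particular procedures, and do not say what is possible with a given $m$.

In this paper, we solve that optimization problem. We consider $m$-point estimating rules, a class that contains the gradients of all smooth, generally homogeneous, proper $m$-point local scores. For copulas whose log odds ratios are bounded by $\Lambda$, the best guaranteed efficiency is
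\begin{align}
e_m(\Lambda)=1-\frac{1}{T_{m-1}(\coth(\Lambda/2))^2}
=\left(\frac{1-\tau^{2m-2}}{1+\tau^{2m-2}}\right)^2,\qquad \tau=\tanh\frac{\Lambda}{4},
\label{eq:em}
\end{align}
where $T_n$ is the Chebyshev polynomial of the first kind. Thus no finite number of points gives full efficiency, but the loss can decay exponentially. Conditioning is far from optimal. For $\Lambda=5$, a guarantee of $99\%$ efficiency takes $20$ points with our rule and at least $669$ points with the conditional likelihood.

An estimating rule need not be the gradient of a score, so scores require further work. We construct strictly proper scores with an exponentially small loss. We also construct scores with the optimal loss $\tau^{2m+o(m)}$, which are strictly proper locally and on any prescribed compact family.

The main idea is to find an operator that depends \emph{linearly} on the data distribution and whose null space is exactly the space of additive functions $a(x)+b(y)$. Each further observation pays for one application of this operator, so the Chebyshev iteration of numerical linear algebra \cite{GV} can be run inside the kernel of a U-statistic. The use of independent copies to represent products of expectations is standard; see \cite{BJNW} for a recent application to nuisance parameters.

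Section~2 fixes the notation for copulas. Section~3 defines scores, estimating rules and efficiency. Section~4 proves (\ref{eq:em}), and Section~5 constructs the scores. Section~6 discusses what remains open.

\section{Minimum information copulas}

\subsection{Strength of dependence}

For $z=(x,y)$ and $z'=(x',y')$, write
\[
\Delta f(z,z')=f(x,y)+f(x',y')-f(x,y')-f(x',y).
\]
We have $\Delta f=0$ if and only if $f$ is \emph{additive}, that is, of the form $a(x)+b(y)$. Let $\cP$ be the set of probability densities on $[0,1]^2$ with bounded logarithm. The marginals of $p\in\cP$ are $p_1$ and $p_2$. The letter $q$ denotes a positive function with bounded logarithm, not necessarily normalized. We write $q\sim p$ if $\log(q/p)$ is additive almost everywhere.

\begin{definition}[Strength]
The strength of $q$ is $\sup|\Delta\log q|$. The set of $p\in\cP$ with strength at most $\Lambda$ is denoted by $\cP_\Lambda$.
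\end{definition}

For example, (\ref{eq:model}) with $h(x,y)=xy$ has strength $|\theta|$. Throughout the paper we fix $\Lambda>0$ and put
\[
s=e^{\Lambda/2},\qquad \tau=\tanh(\Lambda/4),\qquad \kappa_q=\exp(-\Delta\log q).
\]
The number $\tau$ is Birkhoff's contraction coefficient \cite{Bi} for a kernel of strength $\Lambda$. Define $u_{p,q}(z)=\int\kappa_q(z,z')p(z')\dd z'$. If $q\sim p$, then
\begin{align}
\kappa_q(z,z')p(z)p(z')=p(x,y')p(x',y),\qquad u_{p,q}(z)=\frac{p_1(x)p_2(y)}{p(z)}.
\label{eq:swap}
\end{align}
In particular, $s^{-2}\le p_1p_2/p\le s^2$ for $p\in\cP_\Lambda$.

\subsection{Fisher information}

For $p\in\cP$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$. The additive functions form a closed subspace, because $p$ is bounded above and below. Let $\tilde h$ be $h$ minus its projection onto this subspace. Thus $h=\tilde h$ if and only if $E[h\mid x]=E[h\mid y]=0$. If $h$ is bounded, so is $\tilde h$, since the two parts of the projection satisfy $a=E[h-b\mid x]$ and $b=E[h-a\mid y]$.

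By a \emph{model} we mean a family (\ref{eq:model}) in which $h_1,\dots,h_k$ are bounded, measurable and linearly independent modulo additive functions. Then $c_\theta$ exists, is unique and belongs to $\cP$; see \cite{BW,BLN}. The function $\partial\log c_\theta/\partial\theta_i$ differs from $h_i$ by an additive function. Its conditional means vanish because the marginals are fixed. Hence it equals $\tilde h_i$, and the Fisher information at $p=c_\theta$ is $I=(\langle\tilde h_i,\tilde h_j\rangle)$.

\section{Scoring rules}

\subsection{Multi-point scores and estimating rules}

Let $\bm z=(z^1,\dots,z^m)$, $z^i=(x^i,y^i)$ and $\bm q=(q(x^i,y^j))_{i,j=1}^m$. The symbol $E_p$ denotes expectation for independent points $z^i$ with density $p$.

\begin{definition}[Scores \cite{CS}]
An $m$-point score is a measurable function $S(\bm z,\bm q)$ that is invariant under positive rescaling of the rows and columns of $\bm q$. Write $S(p,q)=E_pS(\bm z,\bm q)$. The score is proper if $S(p,q)\ge S(p,p)$ for all $p,q\in\cP$. It is strictly proper if, in addition, equality implies $q\sim p$.
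\end{definition}

Locality and general homogeneity are thus part of the word ``score''. For two copulas, $q\sim p$ means $q=p$. We assume that scores are three times continuously differentiable in $\log\bm q$. The score and these derivatives are assumed to be bounded, uniformly in $\bm z$, on compact sets of $\log\bm q$.

\begin{definition}[Estimating rules]
An $m$-point rule is an expression
\[
\cA(\bm z;q,h)=\sum_{i,j=1}^m\alpha_{ij}(\bm z,\bm q)\,h(x^i,y^j)
\]
that vanishes for additive $h$. The coefficients are invariant under rescaling of rows and columns, and satisfy the above regularity condition with two derivatives. We require the unbiasedness condition
\begin{align}
E_p\,\cA(\bm z;p,h)=0\quad\text{for all bounded }h
\label{eq:unbiased}
\end{align}
at every copula density $p\in\cP$.
\end{definition}

A score gives the expression $\cA(\bm z;q,h)=-\frac{\dd}{\dd t}S(\bm z,\bm{q}_t)|_{t=0}$, where $q_t=qe^{th}$. We call the score \emph{stationary} if this expression satisfies (\ref{eq:unbiased}) at every $p\in\cP$. Every proper score is stationary, and so defines a rule.

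A rule, like a score, is chosen once and then applied to every model. Some restriction of this kind is needed, since otherwise the normalizing functions of the model could be written into the coefficients.

\subsection{Efficiency}

Given $N$ observations from $p=c_\theta$, average $\cA(\bm z;e^{\sum_j\theta_jh_j},h_i)$ over all ordered $m$-tuples of distinct observations, for $i=1,\dots,k$, and set the averages to zero. The H\'ajek projection of the rule is
\[
\phi_h(z)=\sum_{i=1}^mE_p[\cA(\bm z;p,h)\mid z^i=z].
\]
Differentiating (\ref{eq:unbiased}) along the densities $p(1+t\tilde g)$, which have the same marginals as $p$, gives
\begin{align}
-\frac{\dd}{\dd t}E_p\,\cA(\bm z;pe^{tg},h)\Big|_{t=0}=\langle\phi_h,\tilde g\rangle .
\label{eq:slope}
\end{align}
Put $J=(\langle\phi_{h_i},\tilde h_j\rangle)$ and $V=(\langle\phi_{h_i},\phi_{h_j}\rangle)$, and suppose that $J$ is invertible. By the central limit theorem for U-statistics \cite[Theorem~12.3]{vdV} and a Taylor expansion, a consistent root satisfies
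\[
\sqrt N(\hat\theta-\theta)\xrightarrow{\rm d}\mathcal N(0,\Sigma),\qquad \Sigma=J^{-1}VJ^{-\top}.
\]
One Newton step from the estimator of \cite{CS} has the same limit. Using disjoint $m$-tuples, as in \cite{CS}, can only increase $\Sigma$.

\begin{definition}[Guaranteed efficiency]
The efficiency of a rule at $\theta$ is the largest $e$ with $e\Sigma\le I^{-1}$. It is zero if $J$ is singular. The guaranteed efficiency $\eff_\Lambda$ is the infimum of the efficiency over all models and all $\theta$ with $c_\theta\in\cP_\Lambda$.
\end{definition}

For invertible $J$, the inequality $e\Sigma\le I^{-1}$ is equivalent to $eV\le JI^{-1}J^\top$. If $\Pi$ is the projection onto the span of $\tilde h_1,\dots,\tilde h_k$, this reads
\begin{align}
e\,\|\phi_h\|^2\le\|\Pi\phi_h\|^2\quad\text{for all }h\in\operatorname{span}(h_1,\dots,h_k).
\label{eq:angle}
\end{align}

Suppose that (\ref{eq:unbiased}) holds on all of $\cP$. Then so does (\ref{eq:slope}). Moreover, $\phi_h$ is orthogonal to the additive functions, as one sees by differentiating (\ref{eq:unbiased}) along densities proportional to $pe^{tg}$ with $g$ additive. For a stationary score, (\ref{eq:slope}) then says that $h\mapsto\phi_h$ is the symmetric operator associated with the Hessian
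\[
S''_p(h)=\frac{\dd^2}{\dd t^2}S(p,pe^{th})\Big|_{t=0}.
\]

\begin{lemma}\label{lem:eff}
Let $0\le\varepsilon<1$. Suppose that for each $p\in\cP_\Lambda$ there is $c>0$ such that $\|\phi_h-c\tilde h\|\le\varepsilon c\|\tilde h\|$ for all bounded $h$. Then $\eff_\Lambda\ge1-\varepsilon^2$. For a stationary score, the hypothesis follows from $|S''_p(h)-c\|\tilde h\|^2|\le\varepsilon c\|\tilde h\|^2$ for all bounded $h$.
\end{lemma}

\begin{proof}
If $\tilde h\neq0$, the angle between $\phi_h$ and $\tilde h$ is acute and its sine is at most $\varepsilon$. Hence $J$ is invertible and (\ref{eq:angle}) holds with $e=1-\varepsilon^2$. The last assertion holds because a symmetric operator has the same norm as its quadratic form.
\end{proof}

\section{The optimal efficiency}

\subsection{A two-point operator}

We begin with an inequality that is used twice.

\begin{lemma}\label{lem:ineq}
Let $P$ and $Q$ be probability measures with $\kappa=\dd Q/\dd P\in[s^{-2},s^2]$. Let $F$ and $G$ be square integrable with $\int FG\,\dd P=\int FG\,\dd Q=0$, and put $\nu=\int F^2\dd P+\int G^2\dd Q$. Then
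\[
\nu/s\le\int\sqrt\kappa\,(F-G)^2\dd P\le s\nu .
\]
\end{lemma}

\begin{proof}
For $t\in[s^{-1},s]$ and real $v,w$,
\begin{align}
tv^2+t^{-1}w^2-2vw\le s(v^2+w^2)-2\,\frac{t+t^{-1}}{s+s^{-1}}\,vw.
\label{eq:pointwise}
\end{align}
Indeed, put $d=s+s^{-1}-t-t^{-1}\in[0,s+s^{-1}]$. The difference of the two sides is a quadratic form with diagonal entries $s-t\ge0$ and $s-t^{-1}\ge0$, and with determinant $sd-d^2/(s+s^{-1})^2\ge0$.

Take $v=F$, $w=\sqrt\kappa\,G$ and $t=\kappa^{\pm1/2}$. In both cases $(t+t^{-1})vw=(1+\kappa)FG$, whose $P$-integral is zero. Thus (\ref{eq:pointwise}) gives
\[
\int\kappa^{1/2}(F-G)^2\dd P\le s\nu,\qquad \int\kappa^{-1/2}(F-\kappa G)^2\dd P\le s\nu.
\]
Since $\int(F-G)(F-\kappa G)\dd P=\nu$, the second bound and the Cauchy--Schwarz inequality give the lower bound.
\end{proof}

For a point $z'$, define the operators
\[
(D_{z'}f)(z)=\sqrt{\kappa_q(z,z')}\,\Delta f(z,z'),\qquad L_{p,q}=\int D_{z'}\,p(z')\dd z',
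\]
and write $L=L_{p,p}$. For a polynomial $W$ with $W(0)=0$, define
\[
\mu_W[f]=\frac12\int \bigl(W(L_{p,q})f\bigr)(z)\,p(z)\dd z .
\]

\begin{lemma}\label{lem:L}
Let $p\in\cP$.
\begin{enumerate}
\item[(a)] $L$ is self-adjoint on $L^2(p)$ and vanishes on the additive functions. If $p\in\cP_\Lambda$, its spectrum on their orthogonal complement lies in $[s^{-1},s]$.
\item[(b)] If $q\sim p$, then $\mu_W[f]=0$ for all bounded $f$. Along $q=pe^{th}$,
\[
\frac{\dd}{\dd t}\mu_W[f]\Big|_{t=0}=-\langle f,W(L)\tilde h\rangle .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=p\otimes p$, and let $Q$ be its image under the exchange $y\leftrightarrow y'$. By (\ref{eq:swap}), $\dd Q/\dd P=\kappa_p$. The measure $\sqrt{\kappa_p}\,P$ is invariant under each of the exchanges $x\leftrightarrow x'$ and $y\leftrightarrow y'$, while $\Delta f$ changes sign. Hence
\begin{align}
\langle Lf,g\rangle=\frac14\int\sqrt{\kappa_p}\,\Delta f\,\Delta g\,\dd P.
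\label{eq:form}
\end{align}
This proves the first sentence of (a).

Now let $f=\tilde f$, $F=f(z)+f(z')$ and $G=f(x,y')+f(x',y)$. Each of the four products in $FG$ has $P$-mean zero, because the conditional means of $f$ vanish. The exchange $y\leftrightarrow y'$ interchanges $F$ and $G$, so the $Q$-mean of $FG$ is also zero. Lemma~\ref{lem:ineq} with $\nu=4\|f\|^2$ completes (a).

For (b), write $W(L_{p,q})f=L_{p,q}g$, where $g$ depends smoothly on $q$. Then $\mu_W[f]=\frac12\int\sqrt{\kappa_q}\,\Delta g\,\dd P$. When $q\sim p$, this vanishes for every $g$ by the same symmetry. Therefore the variation of $g$ does not contribute to the derivative, which equals
\[
-\frac14\int\sqrt{\kappa_p}\,\Delta h\,\Delta g\,\dd P=-\langle Lg,\tilde h\rangle=-\langle f,W(L)\tilde h\rangle.\qedhere
\]
\end{proof}

\subsection{The Chebyshev rule}

Define
\begin{align}
R_n(\lambda)=T_n\!\left(\frac{s+s^{-1}-2\lambda}{s-s^{-1}}\right)\Big/\,T_n\bigl(\coth(\Lambda/2)\bigr).
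\label{eq:R}
\end{align}
Then $R_n(0)=1$. The denominator equals $(\tau^n+\tau^{-n})/2$, so on $[s^{-1},s]$ we have
\begin{align}
|R_n|\le 1/T_n\bigl(\coth(\Lambda/2)\bigr)\le2\tau^n.
\label{eq:Rbound}
\end{align}

\begin{definition}[The Chebyshev rule]
For $m\ge2$, let $\zeta_2,\dots,\zeta_m$ be the roots of $R_{m-1}$. The Chebyshev rule is
\[
\cA_m(\bm z;q,h)=h(z^1)-\Bigl[(1-\zeta_2^{-1}D_{z^2})\cdots(1-\zeta_m^{-1}D_{z^m})h\Bigr](z^1).
\]
\end{definition}

Each $D_{z^j}$ acts on functions on the grid $\{(x^i,y^l)\}$, depends only on $\kappa_q$, and annihilates additive functions. So $\cA_m$ has the required form. One evaluation takes $O(m^3)$ arithmetic operations.

\begin{theorem}\label{thm:attain}
The Chebyshev rule is unbiased at every $p\in\cP$, and $\eff_\Lambda(\cA_m)\ge e_m(\Lambda)$.
\end{theorem}

\begin{proof}
By independence, $E_p\cA_m(\bm z;q,h)=2\mu_W[h]$ with $W=1-R_{m-1}$. Lemma~\ref{lem:L}(b) gives unbiasedness and, with (\ref{eq:slope}), the formula $\phi_h=2\tilde h-2R_{m-1}(L)\tilde h$. Now apply Lemma~\ref{lem:L}(a), the bound (\ref{eq:Rbound}) and Lemma~\ref{lem:eff}.
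\end{proof}

\subsection{The matching bound}

We now show that no rule does better.

\begin{theorem}\label{thm:bound}
Every $m$-point rule, and in particular every proper $m$-point score, has $\eff_\Lambda\le e_m(\Lambda)$. Hence the maximum of $\eff_\Lambda$ over all $m$-point rules is exactly $e_m(\Lambda)$.
\end{theorem}

\begin{proof}
Let $e=\eff_\Lambda(\cA)>0$ and $\psi=e^\Lambda$. We construct copulas in which the sensitivity of the rule in certain directions is a polynomial of degree at most $m-1$ with a prescribed root.

\emph{Step 1: the copulas.}
Fix $0<t_1<t_2<1$ and a small $\varepsilon>0$. Consider a table whose three columns have weights $t_1$, $t_2-t_1$ and $1-t_2$. It has a main row of weight $1$ and four rows $(1,\pm)$, $(2,\pm)$ of weight $\varepsilon/2$ each. For $a=1,2$, let $X_a$ consist of the rows $(a,\pm)$, and let $Y_a$ consist of the first $a$ columns. Put
\[
H=\Lambda\,(1_{X_1\times Y_1}+1_{X_2\times Y_2}).
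\]
Since $Y_1\subset Y_2$, we have $|\Delta H|\le\Lambda$. Give each cell a probability proportional to the product of its row weight, its column weight and $e^H$.

Cut the two axes into intervals whose lengths are the marginal probabilities of the table. Spreading the probability of each cell uniformly over its rectangle gives a copula density $c$. For an even integer $M$, let
\[
p(x,y)=c(Mx\bmod1,\ My\bmod1).
\]
We regard functions on the table as periodic functions on the square in the same way, and call them table functions. Then $p$ is a copula density in $\cP_\Lambda$, and $p\sim e^H$.

Let $\pi_a=\psi t_a/(1-t_a+\psi t_a)$, which is the conditional probability of $Y_a$ in either row of $X_a$. Define
\[
f_0=\operatorname{sgn}(x-\tfrac12)\operatorname{sgn}(y-\tfrac12),\qquad
f_a=(1_{(a,+)}-1_{(a,-)})(x)\,(1_{Y_a}(y)-\pi_a)
\]
for $a=1,2$, and $f_3=\tilde H$. All four functions have zero conditional means and are mutually orthogonal. For $f_0$ this holds because $M$ is even. For the others it follows from the choice of $\pi_a$ and the symmetry between $(a,+)$ and $(a,-)$. Let $g_a=f_a/\|f_a\|$. Note that $\|f_0\|=1$ and that $\|f_a\|^2=p(X_a)\pi_a(1-\pi_a)$ is of order $\varepsilon$ for $a=1,2$.

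\emph{Step 2: the sensitivities.}
We claim that, as first $M\to\infty$ and then $\varepsilon\to0$,
\begin{align}
\langle\phi_{g_a},g_b\rangle\to\lambda_a\delta_{ab}\qquad(0\le a\le2,\ 0\le b\le3).
\label{eq:diag}
\end{align}
Here $\lambda_0\ne0$, and $\lambda_a=\lambda(t_a)$ for $a=1,2$, where $\lambda$ is a polynomial of degree at most $m-1$ that depends only on the rule and on $\Lambda$. We use Fej\'er's lemma: if $F$ is integrable on a unit cube and $G$ is bounded and $1$-periodic in each variable, then $\int F(w)G(Mw)\dd w\to\int F\int G$.

Let $\phi^\circ$ be the H\'ajek projection for $h=f_0$ at the independence copula, and put $\lambda_0=\int\phi^\circ f_0$. This number is not zero, since the one-parameter model generated by $f_0$ has positive efficiency at $\theta=0$. If all $m$ points lie in the main row, then $\bm q$ can be rescaled to the matrix of ones. Also $\int|p-1|=O(\varepsilon)$. Thus $\phi_{f_0}-\phi^\circ$ is $O(\varepsilon)$ on the main row and bounded elsewhere, so its norm is $O(\sqrt\varepsilon)$ uniformly in $M$. By Fej\'er's lemma and $\int\phi^\circ=0$, we have $\langle\phi^\circ,f_0\rangle\to\lambda_0$ and $\langle\phi^\circ,g\rangle\to0$ for every table function $g$. This proves (\ref{eq:diag}) for $a=0$.

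For $a=1,2$ we use the identity
\begin{align}
\langle\phi_{f_a},g\rangle=E_p\Bigl[\cA(\bm z;p,f_a)\sum_{i=1}^mg(z^i)\Bigr].
\label{eq:cov}
\end{align}
The integrand vanishes unless some point lies in $X_a$. Hence $\langle\phi_{g_a},g_0\rangle=O(\sqrt\varepsilon)$.

Now let $g$ be a table function. Apply Fej\'er's lemma to each of the finitely many assignments of the $m$ points to cells. As $M\to\infty$, the right-hand side of (\ref{eq:cov}) converges to the same expression for the averaged rule $\bar\cA$, whose coefficients are $\int\alpha_{ij}(\bm z,\bm q)\dd\bm z$. Interchanging the rows $(a,+)$ and $(a,-)$ shows that the limit is zero for $g=f_b$ with $b\in\{1,2,3\}\setminus\{a\}$.

It remains to treat $g=f_a$. Up to $O(\varepsilon^2)$, only samples with one point in $X_a$ and all others in the main row contribute. Suppose that the $i$-th point is the one in $X_a$. The other points fall in $Y_a$ independently with probability $t_a$. After rescaling, $\bm q$ equals $\psi$ at the entries $(i,j)$ with $y^j\in Y_a$, and equals $1$ elsewhere. Take the conditional expectation of $\bar\cA(\bm z;p,1_{X_a\times Y_a})$ in this situation, and sum it over $i$. Denote the result by $\beta_1(t_a)$ if $y^i\in Y_a$, and by $\beta_0(t_a)$ otherwise. Then $\beta_1$ and $\beta_0$ are polynomials of degree at most $m-1$, and they are the same for $a=1$ and $a=2$. Since $\bar\cA$ annihilates functions of $x$, the limit of (\ref{eq:cov}) is
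\[
p(X_a)\,\pi_a(1-\pi_a)\{\beta_1(t_a)-\beta_0(t_a)\}+O(\varepsilon^2).
\]
This proves (\ref{eq:diag}) with $\lambda=\beta_1-\beta_0$.

\emph{Step 3: the root.}
Apply the same limits to (\ref{eq:unbiased}) with $h=1_{X_a\times Y_a}$, after dividing by $\varepsilon$. We obtain
\[
\psi t\,\beta_1(t)+(1-t)\beta_0(t)=0
\]
for every $t\in(0,1)$, and hence identically. At $t_*=-1/(\psi-1)$ we have $\psi t_*=-(1-t_*)\neq0$. Therefore $\lambda(t_*)=0$.

\emph{Step 4: the bound.}
For a unit vector $v\in\mathbb R^3$, let $h=\sum_{a=0}^2v_ag_a$. The model generated by $(H,h)$ contains $p$ at $\theta=(1,0)$. By (\ref{eq:angle}), Bessel's inequality and (\ref{eq:diag}),
\begin{align}
e\sum_{a=0}^2v_a^2\lambda_a^2\le\Bigl(\sum_{a=0}^2v_a^2\lambda_a\Bigr)^2.
\label{eq:kant}
\end{align}
We may assume $\lambda_0>0$. Then $\lambda_1,\lambda_2>0$. Indeed, if $\lambda_a<0$, a suitable $v$ makes only the right-hand side vanish. If $\lambda_a=0$, the inequality fails for $v$ supported on $\{0,a\}$ with $0<v_0^2<e$.

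As in the equality case of Kantorovich's inequality, take $v_0=0$ and $v_1^2=\lambda_2/(\lambda_1+\lambda_2)$. Then (\ref{eq:kant}) becomes
\begin{align}
e\le1-\left(\frac{\lambda(t_1)-\lambda(t_2)}{\lambda(t_1)+\lambda(t_2)}\right)^2.
\label{eq:two}
\end{align}
Let $[\bar\lambda-\delta,\bar\lambda+\delta]$ be the range of $\lambda$ on $[0,1]$. We have $\bar\lambda>0$, and $\delta>0$ by Step~3. Since $t_1$ and $t_2$ are arbitrary, $e\le1-(\delta/\bar\lambda)^2$.

A polynomial of degree at most $m-1$ that is bounded by one on $[0,1]$ is bounded by $T_{m-1}(1-2t)$ at each $t<0$ (Chebyshev's inequality; see \cite{Ri}). Applying this to $(\lambda-\bar\lambda)/\delta$ at $t_*$ gives
\[
\bar\lambda/\delta\le T_{m-1}(1-2t_*)=T_{m-1}\bigl(\coth(\Lambda/2)\bigr).
\]
Hence $e\le e_m(\Lambda)$.
\end{proof}

\begin{example}[Conditional likelihood]
The $m$-point conditional KL score is
\[
S(\bm z,\bm q)=-\log\frac{\prod_iq(x^i,y^i)}{\sum_\sigma\prod_iq(x^i,y^{\sigma(i)})},
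\]
where $\sigma$ runs over the permutations of $\{1,\dots,m\}$. In the situation of Step~2, suppose that $l$ of the $m$ points fall in $Y_a$. Then the rule equals $1_{Y_a}(y^i)-\psi l/(\psi l+m-l)$. It follows that
\[
\lambda(0)=\frac{m(m-1)}{m-1+\psi},\qquad\lambda(1)=\frac{m(m-1)}{m-1+\psi^{-1}},
\]
and (\ref{eq:two}) gives
\[
1-\eff_\Lambda(S)\ge\left(\frac{\sinh\Lambda}{m-1+\cosh\Lambda}\right)^2.
\]
For $\Lambda=5$, guaranteed efficiencies of $0.99$ and $0.9999$ require $m\ge669$ and $m\ge7348$. The Chebyshev rule reaches them with $m=20$ and $m=34$.
\end{example}

\section{The proposed scores}

We describe each score through its expected value. Consider an expression built by sums, products and integrals against $p$ from smooth functions of $\kappa_q$. Its \emph{degree} is the largest number of integrations in any term of its expansion. If the degree is at most $m$, assigning a separate observation to each integration gives an $m$-point score with this expected value. For example, $u_{p,q}(z)$ has degree one, and applying $\mu_W$ adds $1+\deg W$ to the degree. An integral against $p_1p_2$ counts as two integrations.

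\subsection{A strictly proper score}

The first construction combines (\ref{eq:swap}) with the variational representation of $f$-divergences \cite{NWJ}.

\begin{theorem}\label{thm:global}
For every $m\ge2$ there is a strictly proper $m$-point score $S$ with
\[
1-\eff_\Lambda(S)\le C\tanh(\Lambda/2)^{m/3},
\]
where $C$ depends only on $\Lambda$.
\end{theorem}

\begin{proof}
We first note that the two-point score $\sqrt{\kappa_q(z^1,z^2)}$ is strictly proper. With $P=p\otimes p$, symmetrization under $y\leftrightarrow y'$ gives
\[
\int(\sqrt{\kappa_q}-\sqrt{\kappa_p})\,\dd P=\frac12\int\kappa_q^{-1/2}(\sqrt{\kappa_q}-\sqrt{\kappa_p})^2\dd P .
\]
By (\ref{eq:form}), its Hessian is $\langle Lh,h\rangle$, which is at most $s\|\tilde h\|^2$ on $\cP_\Lambda$. This score settles any bounded range of $m$ if $C$ is large. So let $m$ be large, and put $n=\lfloor m/6\rfloor-1$ and $\sigma=\tanh(\Lambda/2)$.

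Let $\omega$ be the polynomial for which $1-v\omega(v)$ is (\ref{eq:R}) with $2\Lambda$ in place of $\Lambda$. Then $|v\omega(v)-1|\le2\sigma^n$ on $[s^{-2},s^2]$. Choose polynomials $A$ and $B$ with $A'(v)=v\omega(v)^2$ and $B'(v)=\omega(v)^2$. For a bounded function $v$, put
\[
F(v)=\int\{pA(v)-p_1p_2B(v)\}\,\dd z .
\]
With $u^*=p_1p_2/p$, we have
\begin{align}
F(v)-F(u^*)=\int p(z)\int_{u^*(z)}^{v(z)}(t-u^*(z))\,\omega(t)^2\,\dd t\,\dd z\ \ge0.
\label{eq:breg}
\end{align}

We will substitute a corrected version of $u=u_{p,q}$ for $v$. Let $\chi$ be a smooth, even, compactly supported function that equals one on $[-\Lambda-1,\Lambda+1]$. Define
\[
\xi(z)=\mu_{1-R_n}[\kappa_q(z,\cdot)],
\]
with every occurrence of $\kappa_q$ or $\sqrt{\kappa_q}$ multiplied by $\chi(\log\kappa_q)$. Then $\xi$ is bounded uniformly over all $p$ and $q$. Since $\chi$ is even, the symmetry in the proof of Lemma~\ref{lem:L} is preserved. Thus $\xi=0$ whenever $q\sim p$, whatever the strength of $p$.

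Let $A_3$ and $B_3$ be the cubic Taylor polynomials in $\xi$ of $A(u-\xi)$ and $B(u-\xi)$. Since $\xi$ is uniformly bounded, there is a constant $K$ such that both remainders are at most $K(1+u^{2n})\xi^4$ in absolute value. Define
\[
\Phi(p,q)=\int\bigl\{pA_3-p_1p_2B_3+K(p+p_1p_2)(1+u^{2n})\xi^4\bigr\}\,\dd z .
\]
Its degree is at most $2+2n+4(n+1)\le m$. By (\ref{eq:breg}) and (\ref{eq:swap}),
\[
\Phi(p,q)\ge F(u-\xi)\ge F(u^*)=\Phi(p,p),
\]
so $\Phi$ is proper.

Let $p\in\cP_\Lambda$ and $q=pe^{th}$. The cutoff is inactive for small $t$. By (\ref{eq:swap}) and the vanishing of the conditional means of $\tilde h$, the derivative of $u$ at $t=0$ is
\[
\dot u(z)=-\int\kappa_p(z,z')\,\Delta\tilde h(z,z')\,p(z')\dd z'=-u^*(z)\tilde h(z)-\langle\kappa_p(z,\cdot),\tilde h\rangle .
\]
Lemma~\ref{lem:L}(b) then gives
\[
\dot u(z)-\dot\xi(z)=-u^*(z)\tilde h(z)-\langle\kappa_p(z,\cdot),R_n(L)\tilde h\rangle .
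\]
The last term is at most $2s^2\tau^n\|\tilde h\|$ in absolute value, and $\tau\le\sigma$. Since $\Phi=F(u-\xi)+O(t^4)$, equation (\ref{eq:breg}) yields
\[
\Phi''_p(h)=\|\omega(u^*)(\dot u-\dot\xi)\|^2=(1+O(\sigma^n))\|\tilde h\|^2,
\]
with a constant depending only on $\Lambda$. Adding $\sigma^n\sqrt{\kappa_q(z^1,z^2)}$ makes the score strictly proper and preserves this estimate. Lemma~\ref{lem:eff} completes the proof.
\end{proof}

Theorem~\ref{thm:bound} gives $1-\eff_\Lambda\ge\tau^{2m-2}$ for every proper score. Hence, for fixed $\Lambda$, the number of points that a proper score needs to guarantee efficiency $1-\varepsilon$ is of exact order $\log(1/\varepsilon)$.

\subsection{A score with the optimal exponent}

The exponent of Theorem~\ref{thm:bound} can be attained by scores if propriety is required locally and on a compact family. An example of such a family is the set of densities in $\cP_\Lambda$ whose logarithms have a given Lipschitz constant.

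\begin{theorem}\label{thm:sharp}
Let $\mathcal K\subset\cP_\Lambda$ be a family whose logarithms form a compact set in the supremum norm. For all large $m$ there are stationary $m$-point scores $S_m$ and numbers $\eta_m>0$ with the following properties.
\begin{enumerate}
\item[(a)] $\lim_{m\to\infty}\{1-\eff_\Lambda(S_m)\}^{1/m}=\tau^2$.
\item[(b)] For every $p\in\cP_\Lambda$ and every $h$ with $\|h\|_\infty<\eta_m$,
\[
S_m(p,pe^h)-S_m(p,p)\ge\tfrac18e^{-\Lambda}\|\tilde h\|^2.
\]
\item[(c)] $S_m(p,q)>S_m(p,p)$ for all $p,q\in\mathcal K$ with $q\not\sim p$.
\end{enumerate}
\end{theorem}

We will build an infinite series of stationary scores whose total Hessian is exactly proportional to the Fisher information, and then truncate it. We first define the series that are allowed.

It is convenient to admit arbitrary measurable spaces of rows $x$ and columns $y$, so that new rows and columns of mass zero can be adjoined. A pair $(p,q)$ is \emph{matched} if $q>0$ has finite strength and $p$ is a probability measure of the form $q(x,y)a(\dd x)b(\dd y)$. Let $\cU_\eta$ consist of all pairs $(p_0+\dot p,\,q_0e^h)$ such that
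\begin{itemize}
\item $(p_0,q_0)$ is matched and has strength at most $\Lambda$;
\item $\dot p$ is a complex measure of total variation less than $\eta$;
\item $h$ is a complex measurable function with $\sup|h|<\eta$.
\end{itemize}

\begin{definition}[Fast series]
A polynomial of degree at most $n$ is a finite sum of integrals, against $p^{\otimes j}$ with $j\le n$, of kernels of the following form. A kernel may involve a fixed finite list $w$ of free points. It is an entire function, real for real arguments, of the values of $\Delta\log q$ on the grid spanned by $w$ and the integration points. A series $\sum_{n\ge0}F_n$, where $F_n$ is a polynomial of degree at most $n$, is fast if for every $\rho\in(\tau,1)$ there is $\eta>0$ such that
\begin{align}
\sum_n\rho^{-n}\sup_{(p,q)\in\cU_\eta}\sup_w|F_n(w;p,q)|<\infty .
\label{eq:fast}
\end{align}
\end{definition}

The norm in (\ref{eq:fast}) is submultiplicative under the Cauchy product. Hence sums, products and exponentials of fast series are fast. We may also pair the coordinates of the free points differently, or integrate a free point against $p$, which shifts the index by one.

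We need derivatives as well. Let $F$ be a polynomial without free points. Let $\partial_p^2F(z,z')$ be the coefficient of $vv'$ in $F(p+v\delta_z+v'\delta_{z'},q)$. Differentiating the kernels with respect to the diagonal and off-diagonal entries of $\log\bm q$ gives polynomials $\gamma_1(z)$ and $\gamma_2(z,z')$ with
\begin{align}
\frac{\dd}{\dd t}F(p,qe^{th})\Big|_{t=0}=\int\gamma_1(z)h(z)\,p(\dd z)+\iint\gamma_2(z,z')h(x,y')\,p(\dd z)p(\dd z').
\label{eq:gamma}
\end{align}

\begin{lemma}\label{lem:deriv}
Applied term by term to a fast series without free points, each of the maps $F\mapsto\partial_p^2F$, $F\mapsto\gamma_1$ and $F\mapsto\gamma_2$ gives a fast series.
\end{lemma}

\begin{proof}
Adjoin duplicates of the rows and columns of $z$ and $z'$. They define new points $\hat z=(\hat x,\hat y)$ and $\hat z'=(\hat x',\hat y')$. Replace $p$ by $p+v\delta_{\hat z}+v'\delta_{\hat z'}$, and multiply the single value $q(\hat x,\hat y')$ by $e^t$. Then $\gamma_2(z,z')$ is the coefficient of $vv't$ in $F$. If we multiply $q(\hat z)$ by $e^t$ instead, then $\gamma_1(z)$ is the coefficient of $vt$. By Cauchy's estimate, all three quantities are bounded on $\cU_{\eta/2}$ by $C_\eta\sup_{\cU_\eta}|F|$, where $C_\eta$ does not depend on the degree.
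\end{proof}

For a matched pair, put
\[
r(x,y)=\frac{1}{u_{p,q}(x,y)}=\frac{q(x,y)}{\int q(x,\cdot)\dd b\,\int q(\cdot,y)\dd a},\qquad \cI(p)=\int\log r\,\dd p .
\]
Thus $\cI(p)$ is the mutual information. It lies in $[0,\Lambda]$ for $p\in\cP_\Lambda$.

\begin{lemma}\label{lem:log}
There is a fast series $\ell(z;p,q)$ whose sum is $\log r(z)-\cI(p)$ at every matched pair in $\cU_\eta$, for small $\eta$.
\end{lemma}

\begin{proof}
It suffices to represent $\log r(x_1,y)-\log r(x_0,y)$ by a fast series. The same argument applies to columns. Adding the two gives $\log r(z)-\log r(z')$, and we then integrate over $z'$.

Let $f=\log q(x_1,\cdot)-\log q(x_0,\cdot)$. For $t\in[0,1]$, adjoin a row $x_t$ of mass zero with $\log q(x_t,\cdot)=\log q(x_0,\cdot)+tf$. By convexity, the enlarged pair is still in $\cU_\eta$. For a matched pair, let $\pi_t$ be the probability measure proportional to $q(x_t,y)b(\dd y)$. Differentiating $\log\int q(x_t,\cdot)\dd b$ in $t$ gives
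\begin{align}
\log r(x_1,y)-\log r(x_0,y)=\int_0^1\Bigl(f(y)-\int f\dd\pi_t\Bigr)\dd t .
\label{eq:path}
\end{align}
We express the integrand through the operator
\[
(G_tg)(y)=\int\sqrt{\kappa_q((x_t,y),z')}\,\{g(y)-g(y')\}\,p(\dd z').
\]

For a matched pair, let $P=\pi_t(\dd y)p(\dd z')$, and let $Q$ be its image under $y\leftrightarrow y'$. Then $\dd Q/\dd P=\kappa_q((x_t,y),z')$. As in (\ref{eq:form}), $G_t$ is self-adjoint on $L^2(\pi_t)$, with quadratic form $\frac12\int\sqrt{\kappa_q}\,(g(y)-g(y'))^2\dd P$. Suppose that the strength is at most $\Lambda$. Then Lemma~\ref{lem:ineq}, applied to $g(y)$ and $g(y')$, shows that the spectrum of $G_t$ on mean-zero functions lies in $[s^{-1},s]$.

We transfer this to the supremum norm. Write $G_tg=d\cdot g-Ng$, where $d(y)=\int\sqrt{\kappa_q}\,\dd p\in[s^{-1},s]$. The $y'$-marginals of $P$ and $Q$ are $p_2$ and $\pi_t$, so $p_2\le s^2\pi_t$. Hence $\sup|Ng|\le s^3\|g\|_{L^2(\pi_t)}$. Let $\zeta\in\mathbb C$ be at distance $\delta>0$ from $[s^{-1},s]$, and let $g_0$ be bounded with mean zero. The equation $(\zeta-G_t)g=g_0$ has a unique mean-zero solution in $L^2(\pi_t)$. Its unique version that solves the equation at every point is $g=(g_0-Ng)/(\zeta-d)$. Therefore
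\[
\sup|g|\le\delta^{-1}(1+s^3/\delta)\sup|g_0|.
\]
So, on the Banach space of bounded functions modulo constants, the resolvent of $G_t$ is uniformly bounded on and outside any fixed ellipse with foci $s^{-1}$ and $s$.

For a pair in $\cU_\eta$, the operator $G_t$ still annihilates constants. It differs from its value at a matched pair of strength at most $\Lambda$ by $O(\eta)$ in operator norm. The resolvent bound therefore persists for small $\eta$.

Given $\rho\in(\tau,1)$, choose $\rho'\in(\tau,\rho)$. Take an ellipse that excludes zero and is so thin that $|R_n|\le2\rho'^n$ on it for all $n$. Put
\[
W_n=R_{n-1}-R_n\qquad(n\ge1).
\]
Since $W_n(0)=0$, the quotient $W_n(\lambda)/\lambda$ is a polynomial. By Cauchy's formula, this polynomial and $R_n$, evaluated at $G_t$, have norm $O(\rho'^n)$ modulo constants. The oscillation of $f$ is at most $\Lambda+4\eta$. Applying $G_t$ once more gives $\sup|W_n(G_t)f|=O(\rho'^n)$. Thus
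\[
\sum_{n\ge1}\int_0^1\bigl(W_n(G_t)f\bigr)(y)\,\dd t
\]
is a fast series.

Its partial sums are $\int_0^1(f-R_n(G_t)f)(y)\dd t$. At any matched pair in $\cU_\eta$, the function $R_n(G_t)f$ has the same $\pi_t$-mean as $f$, and its oscillation tends to zero uniformly in $t$. So the sum of the series is (\ref{eq:path}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:log},
\[
F(p,q)=\int u_{p,q}(z)\,e^{\ell(z;p,q)}\,p(\dd z)=\sum_nF_n(p,q)
\]
is a fast series, and it equals $e^{-\cI(p)}$ at matched pairs in $\cU_\eta$. Fix $\rho\in(\tau,1)$. The constants $C$ below depend only on $\rho$ and $\Lambda$.

\emph{Step 1: making each term stationary.}
Let $\gamma_1$ and $\gamma_2$ belong to $F_n$, and put
\[
g_n(z)=\gamma_1(z)+\int\gamma_2\bigl((x,y'),(x',y)\bigr)\,\kappa_q(z,z')\,p(\dd z').
\]
At a matched pair, (\ref{eq:swap}) turns the right-hand side of (\ref{eq:gamma}) into $\langle g_n,h\rangle$. By general homogeneity, $g_n$ is then orthogonal to the additive functions. Define
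\[
\Phi_n=F_n-\iint\{\kappa_q(z,z')\,g_n(x,y')-g_n(z)\}\,p(\dd z)p(\dd z').
\]
At a matched pair the double integral is zero, by (\ref{eq:swap}), for any function in place of $g_n$. So only $\kappa_q$ contributes to its derivative along $qe^{th}$. After exchanging $y$ and $y'$, this derivative is
\[
\iint g_n(z)\,\Delta h(z,z')\,p(\dd z)p(\dd z')=\langle g_n,h\rangle ,
\]
because $\Delta h(\cdot,z')-h$ is additive. Hence $\Phi_n$ is a stationary score of degree at most $n+1$, and it agrees with $F_n$ at matched pairs. By Lemma~\ref{lem:deriv}, $\Phi=\sum_n\Phi_n$ is fast after a shift of the index.

Let $p\in\cP_\Lambda$. The H\'ajek projection $\phi_h(z)$ of $\Phi_n$ is minus the coefficient of $vt$ in $\Phi_n(p+v(\delta_z-p),pe^{th})$. Cauchy's estimate gives $\|\phi_h\|_\infty\le C\rho^n\|h\|_\infty$. The map $h\mapsto\phi_h$ is symmetric, so the same bound holds on $L^1(p)$, and on $L^2(p)$ by the Riesz--Thorin theorem. Thus
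\begin{align}
|(\Phi_n)''_p(h)|\le C\rho^n\|\tilde h\|^2.
\label{eq:tail1}
\end{align}

\emph{Step 2: the Hessian of the sum.}
Let $p_t=p(1+t\tilde h)$ and $\Gamma(t,t')=\Phi(p_t,p_{t'})$. The series converges uniformly for small complex $t$ and $t'$, so it may be differentiated term by term. Stationarity gives $\partial_2\Gamma(t,t)=0$, and hence $\partial_1\partial_2\Gamma=-\partial_2^2\Gamma$ on the diagonal. Differentiating $\Gamma(t,t)=e^{-\cI(p_t)}$ twice, we get
\[
\Phi''_p(h)=\partial_2^2\Gamma(0,0)=\partial_1^2\Gamma(0,0)-\frac{\dd^2}{\dd t^2}e^{-\cI(p_t)}\Big|_{t=0}.
\]
The marginals of $p_t$ are constant. So the first two derivatives of $\cI(p_t)$ at zero are $\langle\ell,\tilde h\rangle$ and $\|\tilde h\|^2$. Therefore
\begin{align}
\Phi''_p(h)=e^{-\cI(p)}\|\tilde h\|^2+\iint K(z,z')\,\tilde h(z)\tilde h(z')\,p(\dd z)p(\dd z'),
\label{eq:hess}
\end{align}
where $K(z,z')=\partial_p^2\Phi(z,z')-F\,\ell(z)\ell(z')$. By Lemma~\ref{lem:deriv}, $K=\sum_nK_n$ is a fast series.

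\emph{Step 3: removing the kernel term.}
For $n\ge0$ and $i,j\ge1$, define
\[
\Xi_{nij}=\tfrac12(\mu_{W_i}\otimes\mu_{W_j})[K_n],
\]
where the two functionals act on the two free points of $K_n$. This score has degree at most $n+i+j+2$. Both functionals vanish when $q\sim p$, so the score is stationary. By Lemma~\ref{lem:L}(b),
\[
(\Xi_{nij})''_p(h)=\iint K_n(z,z')\,(W_i(L)\tilde h)(z)\,(W_j(L)\tilde h)(z')\,p(\dd z)p(\dd z').
\]
By Lemma~\ref{lem:L}(a) and (\ref{eq:Rbound}), for $p\in\cP_\Lambda$,
\begin{align}
|(\Xi_{nij})''_p(h)|\le C\rho^{n+i+j}\|\tilde h\|^2.
\label{eq:tail2}
\end{align}
Moreover, $\sum_{i\ge1}W_i(L)\tilde h=\tilde h$. So these Hessians add up to the last term of (\ref{eq:hess}).

\emph{Step 4: truncation.}
Define the stationary $m$-point score
\[
S_m=\sum_{n+1\le m}\Phi_n-\sum_{n+i+j+2\le m}\Xi_{nij}.
\]
By (\ref{eq:tail1}), (\ref{eq:hess}) and (\ref{eq:tail2}),
\begin{align}
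\bigl|(S_m)''_p(h)-e^{-\cI(p)}\|\tilde h\|^2\bigr|\le Cm^2\rho^m\|\tilde h\|^2\qquad(p\in\cP_\Lambda).
\label{eq:final}
\end{align}
Since $e^{-\cI(p)}\ge e^{-\Lambda}$, Lemma~\ref{lem:eff} gives $1-\eff_\Lambda(S_m)\le Cm^4\rho^{2m}$. The scores do not depend on $\rho$. Letting $\rho\downarrow\tau$ and using Theorem~\ref{thm:bound}, we obtain (a).

For large $m$, (\ref{eq:final}) gives $(S_m)''_p(h)\ge\frac12e^{-\Lambda}\|\tilde h\|^2$. The kernel of $S_m$ is a smooth function of the values of $\Delta\log q$ on the grid. Each grid point has density $p$ or $p_1p_2\le s^2p$. Hence each value of $\Delta h=\Delta\tilde h$ has second moment at most $16s^2\|\tilde h\|^2$. It follows that, for $\|h\|_\infty\le1$ and $0\le t\le1$, the third derivative of $S_m(p,pe^{th})$ is at most $C_m\|h\|_\infty\|\tilde h\|^2$ in absolute value. Taylor's formula gives (b).

\emph{Step 5: propriety on $\mathcal K$.}
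We add a penalty of the kind used in minimum Stein discrepancy estimation \cite{Ba}. Let $f_1,f_2,\dots$ enumerate the monomials in $(x,y,x',y')$, and put
\[
\Psi(p,q)=\Bigl(\sum_j2^{-j}\bigl\{E_p\bigl[\kappa_q(z,z')f_j(z,z')-f_j((x,y'),(x',y))\bigr]\bigr\}^2\Bigr)^2 .
\]
This is the expected value of an $8$-point score. By (\ref{eq:swap}), the inner expectation equals $E_p[(\kappa_q-\kappa_p)f_j]$. So $\Psi\ge0$, with equality exactly when $q\sim p$, and it vanishes there to fourth order. Adding a positive multiple of $\Psi$ therefore preserves stationarity, (a) and (b).

If $\log(q/p)$ is at $L^\infty$-distance less than $\eta_m$ from the additive functions, then (b) gives (c). The remaining pairs form a compact subset of $\mathcal K\times\mathcal K$. On this subset $\Psi$ is continuous and positive, and $S_m(p,q)-S_m(p,p)$ is bounded. Adding a sufficiently large multiple of $\Psi$ to $S_m$ gives (c).
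\end{proof}

\section{Conclusions}

We have determined the cost of avoiding the normalizing functions by means of $m$-point locality. The best guaranteed efficiency of an estimating rule is $e_m(\Lambda)$, and no proper score exceeds it. Strictly proper scores can make the loss exponentially small in $m$, which the conditional likelihood cannot. All of our constructions are unbiased for arbitrary marginals. Their error bounds hold on all of $\cP_\Lambda$, so they also apply to the bivariate models with unknown marginals in \cite{SY} when the density belongs to $\cP_\Lambda$.

Some questions about scores remain. We do not know whether a score attains $e_m(\Lambda)$ exactly for $m\ge3$. We also do not know whether the exponent in Theorem~\ref{thm:sharp} can be attained by a score that is proper on all of $\cP$.

Our results are asymptotic in the sample size. Averaging over randomly chosen $m$-tuples gives the same limit distribution if their number grows faster than $N$. However, the kernels may be large for large $m$, and their finite-sample behavior needs separate study. Finally, unbounded functions $h_i$, as in the Gaussian copula, and copulas in three or more dimensions are not covered.

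\end{document}
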